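\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,adjustbox,algorithm,algorithmic,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Rlo}{R_{\mathrm{lo}}}
\newcommand{\Rc}{R_{\mathrm c}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries LALT: Parameter-Agnostic Local Training\\ That Tunes Itself Level by Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan, Yang and Yang recently showed that nonconvex federated learning is possible in $\mathcal O(\epsilon^{-2})$ rounds and $\mathcal O(\epsilon^{-4})$ stochastic gradients with no knowledge of problem constants. Under their assumptions we prove a stronger kind of guarantee for a new method, LALT (\textbf{L}evel-\textbf{A}daptive \textbf{L}ocal \textbf{T}raining). Cut the range of the objective into bands, and charge each band the number of rounds used by a method tuned to the curvature, client dissimilarity, noise and gradient size in that band. Knowing neither the bands nor these quantities, and using only stochastic gradients, LALT matches the total charge up to a universal factor, apart from a burn-in and a lower-order remainder. A single band gives the optimally tuned worst-case rate and improves the participation factor from $M/N$ to $1+\sqrt M/N$. Several bands improve the exponents: on every real-analytic objective with bounded sublevel sets, the same algorithm needs $o(\epsilon^{-1})$ rounds and $o(\epsilon^{-3})$ stochastic gradients.
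\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model on data that stay with its clients~\cite{fedavg}. Client $i\in[M]$ has an expected loss $f_i$, and the common goal is
\begin{equation}
\min_{x\in\mathbb R^d}\ F(x):=\frac1M\sum_{i=1}^M f_i(x).
\end{equation}
In each of $T$ rounds, a fresh uniformly random set of $N$ clients is available, and each of them may make $K$ stochastic-gradient queries. We write
\[
p:=N/M,\qquad n:=NKT,\qquad \kappa:=1+\sqrt M/N .
\]
The smoothness constant, the noise level and the initial gap are $L$, $\sigma$ and $\Delta_F$.

The best communication bounds require tuning. SCAFFOLD~\cite{scaffold} and SCAFFOLD-M~\cite{scaffoldm} handle arbitrary heterogeneity, the latter with participation factor $1+M^{2/3}/N$. The factor $\kappa$ is available under sample-wise smoothness~\cite{scaffoldm}. Similar Hessians allow further savings, again with stepsizes set from problem constants~\cite{jrs,tov}.

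Problem-parameter-free methods remove this requirement~\cite{padamfed,wdy}. Our starting point is NBCLT-FL of Pan, Yang and Yang~\cite{nbclt}. Their main theorem states that for $NK\le T$ the expected gradient norm, averaged over the iterates and taken Euclidean for the moment, is of order
\begin{equation}\label{eq:source}
\frac{L}{\sqrt T}+\frac{\Delta_F+L/p+\sigma}{n^{1/4}}+\text{lower-order terms}.
\end{equation}
The exponents are optimal in the worst case, but the constants can exceed the tuned ones by an arbitrary factor. On one machine with bounded noise, grid search recovers the tuned constants up to logarithmic factors~\cite{ak,kj,grasp}. We first ask:
\begin{quote}
\emph{Can tuning be removed at the price of a universal factor, with client sampling, local steps and only bounded variance?}
\end{quote}

Even the tuned rate is a weak benchmark. It charges the whole run for the largest curvature, the largest noise and the smallest gradient, although these need not occur together. Faster stochastic rates are known for tuned methods under a global Kurdyka--\L{}ojasiewicz inequality~\cite{fehk}, and asymptotically for SGD on analytic objectives~\cite{tadic}. Adaptation to a few fixed oracle classes is also possible~\cite{jwyzl}. Our main question concerns a benchmark that changes during the run:
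\begin{quote}
\emph{Can a parameter-agnostic method keep pace with one that is retuned at every level of the objective?}
\end{quote}

We answer both questions with LALT.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the number of rounds by a sum of tuned costs over bands of objective values. It holds for all admissible choices of bands at once, in any norm geometry, and for a single output point, both with high probability and in expectation.
\item Corollary~\ref{cor:avg} improves the leading terms of~\eqref{eq:source} on every instance. Suprema of the problem constants become averages over levels, the condition $NK\le T$ disappears, and local steps save communication when clients are similar, without this being known.
\item Corollary~\ref{cor:loj} improves the exponents of~\eqref{eq:source} under a \L{}ojasiewicz condition that allows saddles and non-global minima. Proposition~\ref{prop:sep} shows that NBCLT-FL with its prescribed parameters misses this gain even on a quadratic.
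\end{itemize}

\begin{table}[t]
\centering
\caption{Leading terms of bounds on the Euclidean gradient norm. The two LALT rows describe the same algorithm and require the burn-in of Theorem~\ref{thm:main}. The second row hides problem constants.}
\small
\renewcommand{\arraystretch}{1.3}
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{lccc}
\toprule
Method & Leading terms & Prob.-param.-free & Condition\\
\midrule
\textbf{LALT} & $\sqrt{\kappa L\Delta_F/T}+(L\Delta_F\sigma^2/n)^{1/4}$ & $\checkmark$ & --\\
\textbf{LALT} & $T^{-\theta/(2\theta-1)}+n^{-\theta/(4\theta-1)}$ & $\checkmark$ & unknown \L{}ojasiewicz exponent $\theta$\\
NBCLT-FL~\cite{nbclt} & $L/\sqrt T+(\Delta_F+L/p+\sigma)/n^{1/4}$ & $\checkmark$ & $NK\le T$\\
SCAFFOLD-M~\cite{scaffoldm} & $\sqrt{(1+M^{2/3}/N)L\Delta_F/T}+(L\Delta_F\sigma^2/n)^{1/4}$ & $\times$ & --\\
\textsc{Grasp}~\cite{grasp} & $\sqrt{L\Delta_F\log n/n}+(L\Delta_F\sigma^2\log n/n)^{1/4}$ & $\checkmark$ & one machine, bounded noise\\
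\bottomrule
\end{tabular}
\end{adjustbox}
\end{table}

\section{Preliminaries: The Cost of Descending One Level}
\subsection{A Quartic Example}
The following calculation is only motivation. Where the gradient has size $g$ and the curvature is $L$, a well-sized step lowers the objective by about $g^2/L$ and needs about $1+\sigma^2/g^2$ samples. For $F(x)=x^4$ on $[-1,1]$, at level $F=\lambda$ we have $g\asymp\lambda^{3/4}$ and $L\asymp\lambda^{1/2}$. Integrating down to $\lambda=\epsilon^{4/3}$ suggests $\log(1/\epsilon)$ steps and, for fixed $\sigma>0$, $\epsilon^{-2}$ samples. Charging every level with $L\asymp1$ and $g=\epsilon$ gives $\epsilon^{-2}$ and $\epsilon^{-4}$. To obtain the smaller figures, a method has to change both its step length and its batch size as it descends.

\subsection{Norm Geometry and Ladders}
As in~\cite{nbclt}, updates are measured in a chosen norm $\|\cdot\|$ with $\|u\|_2\le\bar\rho\|u\|$, and gradients in its dual $\|\cdot\|_*$. Set $|v|:=\bar\rho\|v\|_2$. This is a Hilbert norm, and $\|v\|_*\le|v|$. Let $x^1$ be the initial point, let $F^\star<F(x^1)$ be a lower bound on $F$, and let $\Delta_F:=F(x^1)-F^\star$.

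\begin{definition}[Ladder]
A ladder is a sequence $F(x^1)=\lambda_0>\dots>\lambda_S=F^\star$ together with constants $L_s,\delta_s,\sigma_s,g_s\ge0$ for $s\in[S]$. Band $s$ is $[\lambda_s,\lambda_{s-1}]$, its width is $\Delta_s:=\lambda_{s-1}-\lambda_s$, and its slab is
\[
X_s:=\{x:\ \lambda_s-\Delta_s\le F(x)\le\lambda_{s-1}+\Delta_s\}.
\]
We require, for every client $i$, every $x\in X_s$ and every segment $[x,y]\subset X_s$,
\begin{align*}
\|\nabla F(x)-\nabla F(y)\|_*&\le L_s\|x-y\|, & \E|\nabla f_i(x,\xi)-\nabla f_i(x)|^2&\le\sigma_s^2,\\
|\nabla(f_i-F)(x)-\nabla(f_i-F)(y)|&\le\delta_s\|x-y\|, & \|\nabla F(x)\|_*&\ge g_s .
\end{align*}
\end{definition}

With $B_s(g):=1+\sigma_s^2/g^2$, define the cost per unit of decrease and the cost of the ladder by
\begin{align}
c_s(g)&:=\frac1{g^2}\left[\kappa\delta_s+L_s\left(\min\Big\{1,\frac{B_s(g)}K\Big\}+\frac{B_s(g)}{NK}\right)\right],\label{eq:cost}\\
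\mathcal T(\epsilon)&:=\sum_{s=1}^S\Delta_s\,c_s(\max\{g_s,\epsilon\}).
\end{align}
The factor multiplying $L_s$ is the number of rounds per step. A batch smaller than $K$ lets one client take several steps in a round, and a batch larger than $NK$ takes several rounds to collect. Note that $c_s$ is nonincreasing and $c_s(g/2)\le16c_s(g)$. Ladders appear only in the analysis.

\section{LALT Framework}
We take $K\ge2$ and round it down to a power of two, which affects only universal constants. Let $\Lambda:=\lceil\log_2(2MKT)\rceil$; any larger integer is also allowed. LALT runs at most $J:=256\Lambda^6$ short trials. Let $P$ be the largest power of two not exceeding $T/(44J)$, and put
\[
r:=4\Lambda+1,\qquad \Rc:=\lceil2\Lambda/p\rceil,\qquad Q:=\lfloor P/(r\Rc)\rfloor .
\]

\subsection{Local Update Design}
\paragraph{Polls.}
A \emph{poll of size $R$} sends one fixed request for $3R$ rounds. Every sampled client replies using fresh samples. The server averages the replies of each client, and then averages over the distinct clients that replied. The poll is \emph{complete} if all $M$ clients replied. In a \emph{gradient poll} at $x$, a reply is the mean of $K$ stochastic gradients at $x$. In a \emph{difference poll} at $(x,y)$, it is the mean of $K/2$ stochastic gradients at $x$ minus the mean of $K/2$ at $y$.

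\paragraph{Sweeps.}
Algorithm~\ref{alg:sweep} tries to lower $F$ by at least $\tau$, guessing that gradients have size at least $g$. The power of two $\nu\in[1/P,K/2]$ is, up to a constant, the number of steps per round. Steps are clipped so that the total \emph{predicted} decrease never exceeds $2\tau$. This keeps a well-tuned sweep inside one slab even if it meets very large gradients.

\begin{algorithm}[H]
\caption{\textsc{Sweep}$(x,\tau,g,\nu)$}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE $\ell\gets3\tau/g$, \ $\eta\gets\ell/(\nu P)$, \ $m\gets\max\{\nu,1\}$, \ $b\gets\max\{1/\nu,1\}$, \ $H\gets P/b$.
\STATE $h\gets\log_2\frac1{pb}$, \ $R_j\gets\lceil b2^j(2^{-j/2}+2^{-|j-h|/2})\rceil$ for $j\ge0$, \ $x_0\gets x$, \ $a\gets2\tau$.
\FOR{$t=0,\dots,H-1$}
\STATE If $t=0$, let $v_0$ be a gradient poll of size $P$ at $x_0$.
\STATE If $t$ is an odd multiple of $2^j$, let $v_t\gets v_{t-2^j}+{}$(difference poll of size $R_j$ at $(x_t,x_{t-2^j})$).
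\STATE In one more round, one sampled client sets $z\gets x_t$ and runs:
\FOR{$k=0,\dots,m-1$}
\STATE $d\gets v_t$ if $k=0$. Otherwise $d\gets v_t+\hat\nabla(z)-\hat\nabla(x_t)$, where each $\hat\nabla$ is a fresh mean of $K/(2m)$ stochastic gradients.
\STATE Take $u\in\argmin_{\|u\|\le\eta}\langle d,u\rangle$. If $\eta\|d\|_*>a$, multiply $u$ by $a/(\eta\|d\|_*)$.
\STATE $z\gets z+u$, \ $a\gets a+\langle d,u\rangle$.
\ENDFOR
\STATE $x_{t+1}\gets z$.
\ENDFOR
\STATE \textbf{return} $y=x_H$ and a point $\tilde z$ drawn uniformly from the starting points of the $mH=\nu P$ steps.
\end{algorithmic}
\end{algorithm}

The estimator $v_t$ adapts nested and tree-based variance reduction~\cite{snvrg,tree} to random participation. Corrected local steps on a single client come from~\cite{bvr,celsgd}, and the norm-ball step is the one studied in~\cite{scion}.

\paragraph{Two tests.}
$\textsc{Norm}(z)$ is the median of the dual norms of $r$ gradient polls of size $Q\Rc$ at $z$.

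$\textsc{Drop}(x,y)$ estimates $F(x)-F(y)$ by the median of $r$ independent copies of the following sum. Cut $[x,y]$ into $Q$ equal pieces, run a poll of size $\Rc$ for each piece $[w,w']$, and add the results. The reply of client $i$ is $\frac1K\sum_{k=1}^K\langle\nabla f_i(w_k,\xi_k),w-w'\rangle$, where $w_k$ is a fresh uniform point in the $k$th of $K$ equal parts of $[w,w']$.

Validating gradient norms goes back to~\cite{gl}. Random line integrals are used in~\cite{o2nc}, and stratified ones in~\cite{zss}. We call the polls in these two tests, and the polls for $v_0$, \emph{full polls}.

\subsection{LALT-FL}
Algorithm~\ref{alg:main} scans a list of settings, beginning with those that promise the largest decrease. A setting is kept as long as its successes pay for its failures. The scan restarts regularly, so a setting discarded at one level is tried again at the next. Promises are capped by $W$, which records the decrease certified so far. The cap prevents steps so long that \textsc{Drop} could miss a rise of $F$ between its samples.

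\begin{algorithm}[H]
\caption{LALT-FL}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x\gets x^1$, \ $\hat x\gets x^1$, \ $\gamma\gets\textsc{Norm}(x^1)$, \ $W\gets2^{-\Lambda}\gamma$.
\FOR{each of $8\Lambda^2$ blocks, as long as $\gamma>0$}
\STATE List, by decreasing $\tau$, all triples $(\tau,g,\nu)$ with $\tau\in\{2^{-j}W:0\le j<4\Lambda\}$, $g\in\{2^{j}\gamma/32:0\le j<\Lambda\}$ and $\nu\in[1/P,K/2]$ a power of two. Give each entry $4\Lambda$ credits.
\FOR{$32\Lambda^4$ trials, or until no entry has credit}
\STATE Take the first entry $(\tau,g,\nu)$ with positive credit, and let $(y,\tilde z)\gets\textsc{Sweep}(x,\tau,g,\nu)$.
\STATE $\gamma'\gets\textsc{Norm}(\tilde z)$. If $\gamma'<\gamma$, set $(\hat x,\gamma)\gets(\tilde z,\gamma')$.
\STATE If $\textsc{Drop}(x,y)\ge\tau$, \emph{accept}: $x\gets y$, $W\gets W+\tau$, and the entry gains one credit. Otherwise the entry loses one credit.
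\ENDFOR
\ENDFOR
\STATE If some full poll was incomplete, set $\hat x\gets x^1$. \textbf{return} $\hat x$.
\end{algorithmic}
\end{algorithm}

Acceptance tests that succeed with constant probability are familiar from probabilistic line search~\cite{cs}, and a cap that grows with past progress is in the spirit of DoG~\cite{dog}. Clients keep no state, and each message holds $\mathcal O(1)$ vectors.

\section{Convergence Guarantees}
We work under the assumptions of~\cite{nbclt}.
\begin{assumption}[Smoothness]\label{as:first}
Every $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm.
\end{assumption}
\begin{assumption}[Stochastic gradients]
Each query uses a fresh independent sample $\xi$, with $\E\nabla f_i(x,\xi)=\nabla f_i(x)$ and $\E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|_2^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Lower bound and norm]\label{as:last}
$F\ge F^\star$, and $\|u\|_2\le\bar\rho\|u\|$ for all $u$.
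\end{assumption}
Put $\bar L:=\bar\rho^2L$ and $\bar\sigma:=\bar\rho\sigma$. The constants $(L_s,\delta_s,\sigma_s,g_s)=(\bar L,2\bar L,\bar\sigma,0)$ are valid in every band, so the existence of a ladder is not an extra assumption. Call a ladder \emph{admissible} if it has at most $\Lambda^2$ bands, each of width at least $4^{-\Lambda}\Delta_F$. Below, $\lesssim$ and $\gtrsim$ hide universal constants.

\subsection{Convergence of LALT-FL}
\begin{theorem}[Level-by-level guarantee]\label{thm:main}
There is a universal constant $C$ with the following property. Suppose Assumptions~\ref{as:first}--\ref{as:last} hold, $K\ge2$ and $T\ge C\Lambda^8/p$. Define
\[
G:=\sqrt{\bar L\Delta_F}+2^{-\Lambda}(\bar L+\Delta_F),\qquad
\Rlo:=\Lambda^6\left(\frac{\bar\sigma}{\sqrt n}+\frac{G\sqrt M}{n^{3/4}}\right).
\]
Algorithm~\ref{alg:main} uses at most $T$ rounds. If $\epsilon\ge C\Rlo$ and some admissible ladder has $\mathcal T(\epsilon)\le T/C$, then
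\[
\mathbb P\big(\|\nabla F(\hat x)\|_*\le33\epsilon\big)\ge1-2^{-3\Lambda}
\qquad\text{and}\qquad
\E\|\nabla F(\hat x)\|_*\le34\epsilon .
\]
\end{theorem}

The algorithm is given neither $\epsilon$ nor the ladder. No logarithm multiplies $\mathcal T(\epsilon)$, and the global constants $L$ and $\sigma$ enter only through $\Rlo$. Some remainder is needed, because tuning-free methods cannot match the in-expectation bound of tuned SGD in all regimes~\cite{kj}.

\begin{corollary}[Averaged constants]\label{cor:avg}
Suppose Assumptions~\ref{as:first}--\ref{as:last} hold, $K\ge2$ and $T\ge C\Lambda^8/p$. For any admissible ladder let $\mathsf D:=\sum_s\Delta_s\delta_s$, $\mathsf L:=\sum_s\Delta_sL_s$ and $\mathsf V:=\sum_s\Delta_sL_s\sigma_s^2$. Then
\begin{equation}\label{eq:avg}
\E\|\nabla F(\hat x)\|_*\lesssim\sqrt{\frac{\kappa\mathsf D}T}
+\min\left\{\sqrt{\frac{\mathsf L}T}+\Big(\frac{\mathsf V}{NKT}\Big)^{1/4},\
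\sqrt{\frac{\mathsf L}{KT}}+\Big(\frac{\mathsf V}{KT}\Big)^{1/4}\right\}+\Rlo .
\end{equation}
In particular, on every instance,
\begin{equation}\label{eq:worst}
\E\|\nabla F(\hat x)\|_*\lesssim\sqrt{\frac{\kappa\bar L\Delta_F}T}+\Big(\frac{\bar L\Delta_F\bar\sigma^2}{NKT}\Big)^{1/4}+\Rlo .
\end{equation}
\end{corollary}

If $NK\le T$, then $T^{-1/2}\le n^{-1/4}$. Since $\kappa\le2/p$, the AM--GM inequality bounds both leading terms of~\eqref{eq:worst} by $(\Delta_F+\bar L/p+\bar\sigma)/n^{1/4}$, which is the order of the dominant term in~\cite{nbclt}. In the Euclidean case, the second term of~\eqref{eq:worst} matches the $\Omega(L\Delta_F\sigma^2\epsilon^{-4})$ query lower bound of~\cite{lower}. For bounded $K$ and $N\le\sqrt M$, the first matches the $\Omega(\sqrt ML\Delta_F\epsilon^{-2})$ finite-sum lower bound of~\cite{ptj}. The second branch of~\eqref{eq:avg} shows the effect of local steps: with enough of them, only the dissimilarity $\mathsf D$ remains in the leading terms.

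\subsection{Faster Rates under a \L{}ojasiewicz Condition}
\begin{corollary}[Improved exponents]\label{cor:loj}
In the setting of Corollary~\ref{cor:avg}, suppose there are a set $\mathcal C\subset\mathbb R$ of $q\le\Lambda/11$ values, $\mu>0$ and $\theta\in(\frac12,1]$ such that
\begin{equation}\label{eq:loj}
\|\nabla F(x)\|_*\ge\mu\dist(F(x),\mathcal C)^\theta\qquad\text{whenever }F(x)\le F(x^1)+\Delta_F .
\end{equation}
Then, for a constant $C_\theta$ depending only on $\theta$,
\[
\E\|\nabla F(\hat x)\|_*\le C_\theta\left[\Big(\frac{q\kappa\bar L}{\mu^{1/\theta}T}\Big)^{\frac\theta{2\theta-1}}
+\Big(\frac{q\bar L\bar\sigma^2}{\mu^{1/\theta}NKT}\Big)^{\frac\theta{4\theta-1}}+\Rlo\right].
\]
For $\theta=\frac12$ the bound holds without its first term, provided $T\ge C_{1/2}\,q\Lambda\kappa\bar L/\mu^2$.

In particular, fix $M$, $N$ and an instance whose $F$ is real-analytic with bounded sublevel sets, and take $K=\Theta(T^2)$. Then $\E\|\nabla F(\hat x)\|_*=\mathcal O(T^{-1-\alpha})$ for some $\alpha>0$. Hence $o(\epsilon^{-1})$ rounds and $o(\epsilon^{-3})$ stochastic gradients suffice.
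\end{corollary}

This gain cannot be obtained by reanalyzing NBCLT-FL with its prescribed parameters. We check this in the regime $NK=T$ behind its complexity claim.

\begin{proposition}[NBCLT-FL on a quadratic]\label{prop:sep}
Let $M=N=1$ and $K=T\ge100$. Let $F(x)=x^2/2$ on $\mathbb R$ with the usual norm, and let the gradient noise be uniform on $\{-10,10\}$. With the parameters of the main theorem of~\cite{nbclt}, the iterates of NBCLT-FL satisfy $\frac1T\sum_{t=1}^T\E|F'(x^t)|\ge1/(3\sqrt T)$.
\end{proposition}

On the same instance and budget, Corollary~\ref{cor:loj} with $\theta=\frac12$ gives $\mathcal O(\log^6T/T)$ for LALT.

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Federated-learning analysis}
\subsection{Notation and preliminaries}
The assumptions give $|\nabla f_i(x)-\nabla f_i(y)|\le\bar L\|x-y\|$, and the noise has second moment at most $\bar\sigma^2$ in $|\cdot|$. A steepest-descent step from $x$ shows that
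\begin{equation}\label{eq:self}
\|\nabla F(x)\|_*^2\le2\bar L\,(F(x)-F^\star).
\end{equation}
For large $C$, the condition $T\ge C\Lambda^8/p$ gives $P\ge r\Rc$, and therefore
\begin{equation}\label{eq:sizes}
P\gtrsim T/\Lambda^6,\qquad Q\Rc\gtrsim T/\Lambda^7,\qquad Q\gtrsim pT/\Lambda^8 .
\end{equation}
Also $n\le2^{\Lambda-1}$ and $T\le2^{\Lambda-2}$.

\paragraph{Round count.}
A sweep makes $H/2^{j+1}$ difference polls of size $R_j$ for each $0\le j<\log_2H$. Rounding up at most doubles $R_j$, so a sweep lasts at most
\[
3P+H+3P\sum_{j\ge0}\big(2^{-j/2}+2^{-|j-h|/2}\big)\le35P
\]
rounds. Each test lasts at most $3P$ rounds. The total is at most $3P+41PJ\le T$.

\subsection{Auxiliary lemmas}
Statements about a poll, test or sweep are conditional on the history before it begins.

\begin{lemma}[Poll error]\label{lem:poll}
In a poll of size $R$, let the replies of client $i$ lie in a Hilbert space and have mean $a_i$ and variance at most $\varsigma^2$. Let $\bar a:=\frac1M\sum_ia_i$ and $A:=\max_i|a_i-\bar a|$. The result of the poll is $\bar a+e^{\rm s}+e^{\rm n}$, where $e^{\rm s}=0$ if the poll is complete, $\E e^{\rm n}=0$, and
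\[
\E|e^{\rm s}|^2\le\frac{2A^2e^{-pR}}{NR},\qquad \E|e^{\rm n}|^2\le\frac{8\varsigma^2}{NR}.
\]
If $R\ge\Rc$, the poll is incomplete with probability at most $2^{-4\Lambda}$.
\end{lemma}
\begin{proof}
Let $U$ be the set of clients that replied, and let $n_i$ count the replies of client $i$. Define $U_j$ and $n_{ij}$ likewise for the $j$th third of the poll. The three thirds are independent, and $n_{ij}\sim\mathrm{Bin}(R,p)$. By Cauchy--Schwarz, $(NR)^2\le|U_j|\sum_in_{ij}^2$. Hence
\begin{equation}\label{eq:inv}
\E\frac1{|U_j|}\le\frac{M(pR+p^2R^2)}{(NR)^2}=\frac{1+pR}{NR}.
\end{equation}

Set $e^{\rm s}:=|U|^{-1}\sum_{i\in U}a_i-\bar a$. This is zero if $M=1$, so let $M\ge2$. Given its size, $U$ is a uniform subset, and the variance formula for sampling without replacement gives
\[
\E|e^{\rm s}|^2\le A^2\,\E\frac{M-|U|}{|U|(M-1)}
\le2A^2\,\E\frac1{|U_1|}\cdot\E\frac{M-|U_2\cup U_3|}M
\le2A^2\,\frac{1+pR}{NR}\,e^{-2pR}.
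\]
Now use $1+pR\le e^{pR}$.

Given all sampled sets, the replies are independent. Thus $\E e^{\rm n}=0$ and $\E|e^{\rm n}|^2\le\varsigma^2\E Y$, where $Y:=|U|^{-2}\sum_{i\in U}1/n_i$. If $pR\le1$, use $Y\le1/|U_1|$ and~\eqref{eq:inv}. If $pR>1$, use
\[
Y\le\frac1{|U_1||U_2|}\sum_{i=1}^M\frac2{1+n_{i3}}\qquad\text{and}\qquad\E\frac1{1+n_{i3}}\le\frac1{pR},
\]
which give $\E Y\le(2/M)^2\cdot2M/(pR)=8/(NR)$.

Finally, for $R\ge\Rc$ some client is missed with probability at most $Me^{-3pR}\le2^\Lambda e^{-6\Lambda}\le2^{-4\Lambda}$.
\end{proof}

\begin{lemma}[Accuracy of the tests]\label{lem:tests}
Let $\epsilon\ge C\Rlo$ with $C$ large. Each of the following events has probability at most $2^{-4\Lambda}$:
\begin{enumerate}
\item[(i)] all polls of $\textsc{Norm}(z)$ are complete, and its result differs from $\|\nabla F(z)\|_*$ by more than $\epsilon$;
\item[(ii)] all polls of $\textsc{Drop}(x,y)$ are complete, and its result differs from $F(x)-F(y)$ by more than $\ell\epsilon/6$. Here we assume $\|x-y\|\le\ell$ and $\bar L\ell\le11G^2/\epsilon$.
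\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:poll} and~\eqref{eq:sizes}, the term $e^{\rm n}$ of one poll in (i) has root mean square $\lesssim\Lambda^{7/2}\bar\sigma/\sqrt n\le\Rlo$.

In (ii), a reply for $[w,w']$ has mean $f_i(w)-f_i(w')$. It averages $K$ independent terms, each sampled on a segment of length at most $\ell/(QK)$. Its variance is therefore at most
\[
\frac{\ell^2}{Q^2K}\Big(\bar\sigma^2+\frac{\bar L^2\ell^2}{Q^2K^2}\Big).
\]
The $Q$ terms $e^{\rm n}$ are independent and centered, so their sum has root mean square at most
\[
\ell\sqrt{\frac8{NKQ\Rc}}\Big(\bar\sigma+\frac{\bar L\ell}{QK}\Big)
\lesssim\ell\,\frac{\Lambda^{7/2}}{\sqrt n}\Big(\bar\sigma+\frac{\Lambda^8G^2M}{\epsilon n}\Big)
\le\ell\Big(\Rlo+\frac{\Rlo^2}\epsilon\Big).
\]
We used $pKT=n/M$.

In both cases, for large $C$, Chebyshev's inequality shows that the noise of one copy exceeds the tolerance with probability at most $1/16$. When all polls are complete, the median fails only if this happens in more than $r/2$ copies. That has probability at most $2^r16^{-r/2}=2^{-r}$.
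\end{proof}

\subsection{Descent within one band}
Write $z_0,\dots,z_{\nu P}$ for the successive points of a sweep, and $d_k,u_k$ for the direction and the step at $z_k$. Fix a band $s$ with $z_0\in X_s$. Let $I_k$ indicate that the polygonal path from $z_0$ to $z_k$ lies in $X_s$, and let $I$ indicate that the poll for $v_0$ is complete. Put
\[
e_k:=\|d_k-\nabla F(z_k)\|_*,\qquad
\Omega:=\sum_{k<\nu P}I_k\big(\eta e_k+L_s\eta^2/2\big).
\]

\begin{lemma}[Accumulated error]\label{lem:err}
Let $\beta(\nu):=NK/\nu$ for $\nu\le1$ and $\beta(\nu):=K/\nu$ for $\nu\ge2$. For a universal $C_1\ge1$,
\[
\E[I\Omega]\le C_1\ell\left[\Big(\kappa\delta_s+\frac{L_s}\nu\Big)\frac\ell P+\frac{\sigma_s}{\sqrt{\beta(\nu)}}\right].
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one poll.}
Let $\zeta_t$ be the error of the poll made at index $t$. Lemma~\ref{lem:poll} and $b\le P$ give $\E[I|\zeta_0|]\lesssim\sigma_s/\sqrt{NKb}$.

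Let $t$ be an odd multiple of $2^j$. The indicator $I_{mt}$ is determined before poll $t$. If it equals one, the two points of the poll are joined inside $X_s$ by a polygonal path of length at most $2^jm\eta$. Lemma~\ref{lem:poll} then applies with $A\le\delta_s2^jm\eta$ and $\varsigma^2=4\sigma_s^2/K$.

Put $\phi:=j-h$ and $\psi:=pR_j$, so that $2^j=2^\phi/(pb)$ and $\psi\ge2^{\phi-|\phi|/2}$. Since $m\eta/b=\ell/P$ and $NR_j=M\psi$, the root mean square of $e^{\rm s}$ is at most
\[
\sqrt2\,\delta_s\frac\ell P\frac{\sqrt M}N\cdot2^\phi\sqrt{e^{-\psi}/\psi}.
\]
For $\phi\le0$ we have $\psi\ge2^{3\phi/2}$, so $2^\phi\sqrt{e^{-\psi}/\psi}\le2^{\phi/4}$. For $\phi>0$ we have $\psi\ge2^{\phi/2}$ and $e^{-\psi}\le24\psi^{-4}$, so the same quantity is at most $5\cdot2^{-\phi/4}$. Using $R_j\ge b2^{j/2}$ for $e^{\rm n}$, we obtain
\begin{equation}\label{eq:level}
\E[I_{mt}|\zeta_t|]\lesssim2^{-|j-h|/4}\,\frac{\kappa\delta_s\ell}P+2^{-j/4}\frac{\sigma_s}{\sqrt{NKb}}.
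\end{equation}

\emph{Step 2: the server estimate.}
Unrolling the recursion, $v_{t'}-\nabla F(x_{t'})$ equals $\zeta_0$ plus those $\zeta_t$ for which $t$ is an odd multiple of some $2^j$ and $t\le t'<t+2^j$. For each $j$ there are $H/2^{j+1}$ such indices $t$, and each is used by $2^j$ values of $t'$. The indicators $I_k$ are nonincreasing, and~\eqref{eq:level} is summable in $j$. Therefore
\[
\frac1H\sum_{t<H}\E\big[I\,I_{mt}\,|v_t-\nabla F(x_t)|\big]\lesssim\frac{\kappa\delta_s\ell}P+\frac{\sigma_s}{\sqrt{NKb}}.
\]

\emph{Step 3: local corrections.}
These occur only if $\nu=m\ge2$. For a corrected step of client $i$ at index $t$,
\[
d_k-\nabla F(z_k)=\big(v_t-\nabla F(x_t)\big)+\big(\nabla(f_i-F)(z_k)-\nabla(f_i-F)(x_t)\big)+\text{fresh noise}.
\]
The indicator $I_k$ is determined before the fresh noise is drawn. If $I_k=1$, the middle term has size at most $\delta_sm\eta=\delta_s\ell/P$, and the noise has root mean square at most $2\sigma_s\sqrt{\nu/K}$.

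Sum over the $\nu P$ steps, and use $\nu P\eta=\ell$, $NKb\ge\beta(\nu)$ and $L_s\eta=L_s\ell/(\nu P)$.
\end{proof}

\begin{lemma}[A well-tuned sweep]\label{lem:sweep}
There is a universal $C_\star$ with the following property. Suppose $\tau,g>0$ satisfy
\begin{equation}\label{eq:tuned}
3\tau\le\Delta_s,\qquad C_\star\tau c_s(g)\le P,\qquad C_\star B_s(g)\le NKP .
\end{equation}
Then there is a power of two $\nu\in[1/P,K/2]$ such that, for every $x$ with $F(x)$ in band $s$, the output of $\textsc{Sweep}(x,\tau,g,\nu)$ satisfies, with probability at least $2/3$,
\begin{equation}\label{eq:fav}
F(x)-F(y)\ge\tfrac32\tau\qquad\text{or}\qquad\big(g>g_s\ \text{ and }\ \|\nabla F(\tilde z)\|_*\le10g\big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: choice of $\nu$.}
Let $C_2:=(120C_1)^2$, $C_\star:=720C_1C_2$ and $B:=B_s(g)$. If $C_2B\le K/2$, take the largest power of two $\nu\le K/(C_2B)$. Otherwise take the largest power of two $\nu\le\min\{1,NK/(C_2B)\}$. In both cases $\nu\in[1/P,K/2]$ and
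\[
\beta(\nu)\ge C_2B,\qquad\frac1\nu\le2C_2\Big(\min\Big\{1,\frac BK\Big\}+\frac B{NK}\Big).
\]
Lemma~\ref{lem:err} and $\ell=3\tau/g$ give
\[
\E[I\Omega]\le\ell g\Big(\frac{6C_1C_2\,\tau c_s(g)}P+\frac1{120}\Big)\le\frac{\ell g}{60}=\frac\tau{20}.
\]
Let $\bar g$ be the mean of $\|\nabla F(z_k)\|_*$ over $k<\nu P$. Two applications of Markov's inequality show that
\[
\Omega\le\tau/2\qquad\text{and}\qquad\|\nabla F(\tilde z)\|_*\le10\bar g
\]
hold with probability at least $1-\frac1{10}-\frac1{10}-2^{-4\Lambda}\ge\frac23$. We work on this event.

\emph{Step 2: the path stays in $X_s$.}
If $w=z_k+\alpha u_k$ with $\alpha\in[0,1]$ and $[z_k,w]\subset X_s$, then
\begin{equation}\label{eq:taylor}
\big|F(w)-F(z_k)-\alpha\langle d_k,u_k\rangle\big|\le\eta e_k+L_s\eta^2/2 .
\end{equation}
The numbers $-\langle d_k,u_k\rangle$ are nonnegative, and clipping makes their sum at most $2\tau$. So $|F(w)-F(x)|\le2\tau+\Omega<\Delta_s$ at every point $w$ up to which the path has stayed in $X_s$. At a first exit point, continuity would give $|F(w)-F(x)|\ge\Delta_s$. Hence there is no exit, and all $I_k$ equal one.

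\emph{Step 3: the two outcomes.}
If the sweep ends with $a=0$, the predicted decreases sum to $2\tau$, and~\eqref{eq:taylor} gives $F(x)-F(y)\ge2\tau-\Omega\ge\frac32\tau$. If it ends with $a>0$, no step was clipped, so $\eta\sum_k\|d_k\|_*<2\tau$. Then $\ell\bar g<2\tau+\Omega<\ell g$. The path lies in $X_s$, so $g_s\le\bar g<g$, and the second alternative holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $\epsilon$ and the ladder. We may assume $\sigma_s\le\bar\sigma$. For $F(x)\le F(x^1)$, the \emph{band of $x$} is the least $s\ge1$ with $F(x)\ge\lambda_s$. Put
\[
\bar c_s:=c_s(\max\{g_s,\epsilon\}),\qquad
\tau_s:=\min\Big\{\frac{\Delta_s}3,\ \frac P{16C_\star\bar c_s}\Big\}.
\]
Since $\Delta_s\bar c_s\le T/C$, for large $C$ we have
\begin{equation}\label{eq:low}
\tau_s\ge\Delta_s/T\ge2^{2-3\Lambda}\Delta_F,\qquad\epsilon\ge2G/n .
\end{equation}

\paragraph{Step 1: the good event.}
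Consider a block that starts with values $(x,\gamma,W)$, where $x$ has band $s$. Let $\tau^\circ$ be the largest listed $\tau\le\tau_s$, and let $g^\circ$ be the largest listed $g\le\max\{g_s,\gamma/32\}$. If these exist and satisfy~\eqref{eq:tuned}, complete them with the $\nu$ of Lemma~\ref{lem:sweep}, and call the result the \emph{reference entry}. It is determined at the start of the block.

Follow those trials of the block that use the reference entry and start in band $s$. Let a walk $Z$ start at $4\Lambda$, move up by one when such a trial satisfies~\eqref{eq:fav}, and move down by one otherwise. Since $\frac23\cdot\frac12+\frac13\cdot2=1$, Lemma~\ref{lem:sweep} makes $2^{-Z}$ a nonnegative supermartingale. So $Z$ reaches zero with probability at most $2^{-4\Lambda}$.

Let $\mathcal E$ be the event that all full polls are complete, no failure described in Lemma~\ref{lem:tests} occurs, and no walk reaches zero. There are at most $T$ polls, $T$ tests and $T$ blocks. Hence $\mathbb P(\mathcal E^c)\le3T\,2^{-4\Lambda}\le2^{-3\Lambda}$.

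We claim that on $\mathcal E$ the final value of $\gamma$ is at most $32\epsilon$. By the accuracy of \textsc{Norm}, this gives $\|\nabla F(\hat x)\|_*\le33\epsilon$. In Steps 2--5 we suppose, for a contradiction, that $\mathcal E$ holds and $\gamma>32\epsilon$ throughout. All $8\Lambda^2$ blocks are then run.

\paragraph{Step 2: every accepted decrease is real.}
Let $\gamma_0$ and $W_0=2^{-\Lambda}\gamma_0$ be the initial values. By~\eqref{eq:self}, $32\epsilon<\gamma_0\le\sqrt{2\bar L\Delta_F}+\epsilon$. With~\eqref{eq:low}, this gives
\[
64G/n<\gamma\le\gamma_0\le\tfrac32\sqrt{\bar L\Delta_F}\le\tfrac32G .
\]
Since $2^{-\Lambda}\bar L\le G$, we get $\bar LW_0\le\frac32G^2$ and $W_0=2^{-\Lambda}\gamma_0^2/\gamma_0\le\frac94G\Delta_F/\gamma_0\le n\Delta_F$.

We show by induction over trials that
\begin{equation}\label{eq:invariant}
W\le W_0+2\big(F(x^1)-F(x)\big).
\end{equation}
If~\eqref{eq:invariant} holds before a trial, then $\bar LW\le\frac72G^2$. The trial has $\tau\le W$ and $g>\epsilon$, so $\bar L\ell=3\bar L\tau/g\le11G^2/\epsilon$. Also $\|x-y\|\le\ell$. Thus the error of \textsc{Drop} is at most $\ell\epsilon/6\le\tau/2$. This has two consequences:
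\begin{enumerate}
\item[(a)] an accepted trial lowers $F$ by at least $\tau/2$;
\item[(b)] a trial with $F(x)-F(y)\ge\frac32\tau$ is accepted.
\end{enumerate}
By (a), \eqref{eq:invariant} is preserved and $F(x)$ never increases. From~\eqref{eq:invariant} and $\Delta_F\le2^\Lambda G$,
\begin{equation}\label{eq:W}
W\le(n+2)\Delta_F\le2^\Lambda\Delta_F,\qquad W/W_0\le1+2\cdot4^\Lambda G/\gamma_0\le2^{3\Lambda}.
\end{equation}

\paragraph{Step 3: every block has a reference entry.}
By~\eqref{eq:low} and~\eqref{eq:W}, the smallest listed threshold $2^{1-4\Lambda}W$ is at most $\tau_s$. Hence $\tau^\circ$ exists, and either $\tau^\circ=W$ or $\tau^\circ>\tau_s/2$.

By~\eqref{eq:self}, $g_s\le\|\nabla F(x)\|_*\le2G$. The largest listed $g$ is $2^{\Lambda-1}\gamma/32>n\epsilon\ge2G$. Hence $g^\circ>\frac12\max\{g_s,\gamma/32\}$, and so $c_s(g^\circ)\le16\bar c_s$. This gives the first two conditions in~\eqref{eq:tuned}.

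For the third, $g^\circ>\epsilon$ gives $B_s(g^\circ)\le1+n/(C^2\Lambda^{12})$, while $NKP\gtrsim n/\Lambda^6\ge C\Lambda^2$. So it also holds for large $C$.

\paragraph{Step 4: progress in a quiet block.}
Call a block \emph{quiet} if the band of $x$ does not change during it and $\gamma$ stays above half of its starting value. At most $\Lambda^2$ blocks change the band. At most $\Lambda$ blocks halve $\gamma$, because $\gamma_0/\gamma<n$.

In a quiet block, the second alternative of~\eqref{eq:fav} never occurs for the reference entry. Indeed, let $\gamma$ denote the starting value. The inequality $g^\circ>g_s$ forces $g^\circ=\gamma/32$, and then $\textsc{Norm}(\tilde z)\le10\gamma/32+\epsilon<\gamma/2$. So, by (b), each upward step of $Z$ is an accepted trial. The credit of the reference entry is therefore at least $Z>0$ at all times.

It follows that the block runs all $32\Lambda^4$ trials and never passes the reference entry. Every trial thus has $\tau\ge\tau^\circ$. The list has at most $4\Lambda^3$ entries, and at each of them rejections exceed acceptances by at most $4\Lambda$. So at least $8\Lambda^4$ trials are accepted. If $\tau^\circ=W$, then $W$ at least doubles during the block. Otherwise, by (a), $F$ drops by at least $2\Lambda^4\tau_s$ while staying in band $s$.

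\paragraph{Step 5: counting blocks.}
By~\eqref{eq:W}, at most $3\Lambda$ blocks double $W$. The number of other quiet blocks is at most
\[
\sum_s\frac{\Delta_s}{2\Lambda^4\tau_s}\le\frac{3S}{2\Lambda^4}+\frac{8C_\star\mathcal T(\epsilon)}{\Lambda^4P}\le1+\Lambda^2,
\]
where we used $\mathcal T(\epsilon)\le T/C$, \eqref{eq:sizes} and a large $C$. The total number of blocks is then at most $2\Lambda^2+4\Lambda+1<8\Lambda^2$. This contradiction proves the claim.

\paragraph{Step 6: expectation.}
Let $Y$ be the largest $|e^{\rm n}|$ among all polls made by \textsc{Norm}. Lemma~\ref{lem:poll} gives $\E Y^2\le8T\bar\sigma^2$. If some full poll is incomplete, then $\hat x=x^1$. Otherwise every \textsc{Norm} test errs by at most $Y$, and the recorded value for $\hat x$ is at most that for $x^1$. In both cases $\|\nabla F(\hat x)\|_*\le\sqrt2G+2Y$. By Cauchy--Schwarz,
\[
\E\big[\|\nabla F(\hat x)\|_*\mathbf 1_{\mathcal E^c}\big]\le\big(\sqrt2G+2\sqrt{8T}\,\bar\sigma\big)(2n)^{-3/2}\le2\Rlo\le\epsilon .\qedhere
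\]
\end{proof}

\section{Proofs of the consequences}
\subsection{Proof of Corollary~\ref{cor:avg}}
\begin{proof}
Use $c_s(\max\{g_s,\epsilon\})\le c_s(\epsilon)$, and bound the minimum in~\eqref{eq:cost} by either of its arguments. This gives
\[
\mathcal T(\epsilon)\le\frac{\kappa\mathsf D}{\epsilon^2}+2\min\Big\{\frac{\mathsf L}{\epsilon^2}+\frac{\mathsf V}{NK\epsilon^4},\ \frac{\mathsf L}{K\epsilon^2}+\frac{\mathsf V}{K\epsilon^4}\Big\}.
\]
Apply Theorem~\ref{thm:main} with $\epsilon$ a large multiple of the right side of~\eqref{eq:avg}. The one-band ladder with constants $(\bar L,2\bar L,\bar\sigma,0)$ gives~\eqref{eq:worst}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:loj}}
\begin{proof}
Start from $[F^\star,F(x^1)]$. Bisect an interval of width $w$ whenever $w>4^{-\Lambda}\Delta_F$ and its distance to $\mathcal C$ is below $2w$. At most $5q$ intervals of each width are bisected. We end with at most $10q$ bands of each width, and at most $1+10q\Lambda\le\Lambda^2$ bands in total. The ladder is therefore admissible.

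Give every band the constants $\bar L,2\bar L,\bar\sigma$, so that
\[
c_s(g)\le\frac{4\kappa\bar L}{g^2}+\frac{\bar L\bar\sigma^2}{NKg^4}.
\]
A band of width $w>4^{-\Lambda}\Delta_F$ has distance at least $2w$ from $\mathcal C$. By~\eqref{eq:loj} we may take $g_s=\mu w^\theta$ there. In the thinnest bands take $g_s=0$.

Let $\epsilon\ge C'\Rlo$ with $C'\ge C$. The thinnest bands have total width at most $\Lambda\Delta_F/n^2$. Moreover $\bar L\Delta_F/\epsilon^2\le n^{3/2}/(C'^2M\Lambda)$ and $\bar\sigma^2/(NK\epsilon^2)\le T$. These bands therefore cost at most $(4\kappa+T)/(C'^2M)\le9T/C'^2$, which is at most $T/(2C)$ for large $C'$.

For the other bands, let $j\in\{2,4\}$ with $j\theta>1$. Splitting the geometric series at $w=(\epsilon/\mu)^{1/\theta}$ gives
\[
\sum_s\frac{\Delta_s}{\max\{g_s,\epsilon\}^j}\le10q\sum_{w\in2^{\mathbb Z}\Delta_F}\frac w{\max\{\mu w^\theta,\epsilon\}^j}\le C'_\theta\,q\,\mu^{-1/\theta}\epsilon^{1/\theta-j}.
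\]
For $j=2$ and $\theta=\frac12$, each of the $2\Lambda$ widths contributes at most $10q/\mu^2$ instead. Hence $\mathcal T(\epsilon)\le T/C$ when $\epsilon$ is a large enough multiple, depending on $\theta$, of the stated bracket. Theorem~\ref{thm:main} gives the bound.

Now let $F$ be real-analytic. The \L{}ojasiewicz gradient inequality~\cite{loj} states that each point $a$ has a neighborhood on which $\|\nabla F(x)\|_*\ge\mu_a|F(x)-F(a)|^{\theta_a}$, for some $\mu_a>0$ and $\theta_a\in(0,1)$. Shrink the neighborhood so that $|F-F(a)|\le1$ on it. Finitely many such neighborhoods cover the compact set $\{F\le F(x^1)+\Delta_F\}$. Then~\eqref{eq:loj} holds with $\mathcal C$ the set of their values $F(a)$, with $\mu=\min\mu_a$, and with any $\theta\in(\frac12,1)$ that is at least every $\theta_a$.

With $K=\Theta(T^2)$, the conditions $q\le\Lambda/11$ and $T\ge C\Lambda^8/p$ hold for large $T$. The three terms are then $\mathcal O(T^{-\theta/(2\theta-1)})$, $\mathcal O(T^{-3\theta/(4\theta-1)})$ and $\mathcal O(T^{-3/2}\log^6T)$. Each is $\mathcal O(T^{-1-\alpha})$ for some $\alpha>0$, because $\theta<1$. The number of queries is $\mathcal O(T^3)$.
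\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}}
\begin{proof}
Here the parameters of~\cite{nbclt} are $\eta=1-\beta_1=T^{-3/2}$ and $1-\beta_2=2^{-1/2}$. With one client, the local and global control variates coincide; call them $m^t$. Let $\Pi$ be the projection onto $[-\eta,\eta]$. Each round starts with $\hat u=0$, and a local step at $x$ with noise $\zeta$ is
\[
g=(1-\eta)m^t+\eta(x+\zeta),\qquad\hat u\gets\Pi(\hat u-g),\qquad x\gets x+\Pi(\hat u-g).
\]
After the round, $m^{t+1}=\beta_2m^t+(1-\beta_2)(\bar x+\bar\zeta)$, where the bars are averages over the $K$ queries.

Suppose $|x^t|\le1$ and $|m^t|\ge26\eta$. Then $|x+\zeta|\le12$ throughout the round, so every $g$ has the sign of $m^t$ and $|g|\ge\eta$. All steps then have length $\eta$ and the same direction, and $|x^{t+1}-x^t|=T^{-1/2}$. Thus $|m^t|\ge26\eta$ implies $|x^t|+|x^{t+1}|\ge T^{-1/2}$, which is also true when $|x^t|>1$.

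For $t\ge2$, condition on the history before round $t-1$. In that round $|\bar x-x^{t-1}|\le T^{-1/2}$. So $|m^t|<26\eta$ forces $\bar\zeta$ into a fixed interval of length $2T^{-1/2}+52\sqrt2\,\eta\le3T^{-1/2}$. The atoms of $\bar\zeta$ are $20/T$ apart and have mass at most $T^{-1/2}$. This event therefore has probability at most $\frac3{20}+T^{-1/2}\le\frac14$. Summing over $2\le t\le T-1$,
\[
\frac1T\sum_{t=1}^T\E|x^t|\ge\frac{T-2}{2T}\cdot\frac3{4\sqrt T}\ge\frac1{3\sqrt T}.\qedhere
\]
\end{proof}

\section{Limitations}
The results concern a new algorithm and do not sharpen the analysis of NBCLT itself. They require $K\ge2$ and $T\ge C\Lambda^8/p$, and the theorem of~\cite{nbclt} needs neither condition. The constants and logarithmic powers are large and have not been optimized, and we make no empirical claim. No accuracy below $\Rlo$ is guaranteed, even for easy ladders. The cited lower bounds concern only the worst-case rate~\eqref{eq:worst}; we do not show that $\mathcal T(\epsilon)$ is necessary for every ladder. Decentralized networks are not treated.

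\end{document}
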